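# Exact minimization of discontinuous cost functions by Lagrangian smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved that, when the jumps of a cost function are smoothed, cluster points of global minimizers of the smoothed problems solve the original problem. For compact feasible sets, we give an explicit, continuously differentiable Lagrangian correction that makes the passage to the limit unnecessary. If the data are $C^2$ and subanalytic and some solution admits Lagrange multipliers, then every global minimizer is an exact solution once the smoothing parameter is large enough. If, in addition to this regularity of the data, the jumps and constraints are defined by analytic functions, a version with higher derivatives is exact even when multipliers do not exist. We also prove that no pointwise $C^1$ formula is exact for all $C^\infty$ data, and that none using derivatives of bounded order is exact for all polynomial data.

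**Keywords:** Discontinuous cost, smoothing, exact augmented Lagrangians, Łojasiewicz inequalities.

**AMS:** 90C26, 90C30, 32B20

## 1 Introduction

Fixed charges, stepwise investment costs and counts of violated constraints all lead to objective functions with jumps. A natural treatment is to replace each jump by a steep smooth transition [20]. The main theorem of Martínez [15, Theorem 2.1] justifies this for continuous data: cluster points of global minimizers of the smoothed problems are global minimizers of the original one. However, each of those minimizers may lie on the wrong side of a breakpoint, so that its true cost is far from optimal. The final remarks of [15] propose Lagrangian modifications that would give breakpoint solutions for finite values of the smoothing parameter.

General approximation theories for discontinuous problems [4, 8, 12, 17] describe limits and rates of convergence. Exactness for finite parameters is known for nondifferentiable relaxations of cardinality penalties [2, 18] and for fractional-power penalties with analytic data [19]. Lasry–Lions envelopes are smooth and preserve minimizers [1], but evaluating them requires optimization of the original function. Augmented Lagrangian methods for discontinuous composite problems have local linear rates under second-order sufficient conditions [9, 21]. The closest work is on exact differentiable penalty functions for nonlinear programming, due to Fletcher [13] and Di Pillo and Grippo [10]; see [11] for a general treatment. Their exactness is established under constraint qualifications, typically linear independence of the active gradients.

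In this paper we carry out the proposal of [15] for subanalytic data on compact sets. We add to the smoothed objective a correction that depends on multiplier variables. The conclusion of the theorem of [15] is preserved (Theorem 2.1), and it becomes exactness for all large values of the parameter in two situations:

(a) The data are $C^2$ and subanalytic, and at least one solution admits Lagrange multipliers (Theorem 3.1). The correction uses first derivatives and one variable for each jump or constraint.

(b) The data are $C^2$ and subanalytic, and the jumps and constraints are defined by analytic functions (Theorem 4.2). Nothing is assumed about the solutions. The correction uses higher derivatives and a growing number of variables.

Neither result needs a constraint qualification, a second-order condition, isolated solutions or generic data. We know of no earlier explicit differentiable function that is exact in this generality. Compared with [15], we change the form of the approximate problem and require more regular data. Both changes are shown to be unavoidable.

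Penalizing the gradient of the Lagrangian is the idea of [10]. What we add is a vanishing weight and an exponent that decreases to 1, which allow the Łojasiewicz gradient inequality to replace the constraint qualification. For (b) we borrow iterated Jacobian minors from singularity theory [5] and numerical deflation [14]. Singular loci have been used for a related purpose in polynomial optimization [16].

Section 2 defines the approximation. Sections 3 and 4 prove (a) and (b). Section 5 contains examples and the impossibility results, and Section 6 discusses the scope of the theorems.

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The letter $C$ denotes positive constants that do not depend on $k$.

## 2 The problem and its Lagrangian approximation

Let $f$, $g_i$, $h_i$ $(i=1,\dots,m)$ and $c_l$ $(l=1,\dots,p)$ be $C^2$ functions on an open set $U\subset\mathbb R^n$. We call them the *data*. We always assume that
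$$\Omega=\{x\in U \mid c_l(x)\le0,\ l=1,\dots,p\}$$
is nonempty and compact. An equality constraint is written as two inequalities. Let $H(t)=0$ for $t\le0$ and $H(t)=1$ for $t>0$. The problem is
$$\text{Minimize } F(x)=f(x)+\sum_{i=1}^m h_i(x)H[g_i(x)]\quad\text{subject to } x\in\Omega, \tag{1}$$
where the jumps are positive:
$$h_i(x)>0\quad\text{whenever } x\in\Omega \text{ and } g_i(x)=0. \tag{2}$$
By (2), $F$ is lower semicontinuous on $\Omega$, so it attains its minimum $F^*$. A *solution* always means a global minimizer.

The costs of [15] have this form, since only finitely many breakpoints $\alpha_1<\dots<\alpha_r$ matter on a compact set. Indeed, a left-continuous cost with consecutive pieces $\pi_0,\dots,\pi_r$, each defined on $\mathbb R$, equals
$$\pi_0(t)+\sum_{j=1}^r[\pi_j(t)-\pi_{j-1}(t)]H(t-\alpha_j).$$

For each integer $k\ge3$, let $H_k$ be any $C^1$ function such that
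$$H_k(t)=0 \text{ if } t\le0,\qquad 0<H_k(t)\le1 \text{ if } t>0,\qquad H_k(t)=1\text{ if } t\ge 1/k. \tag{3}$$
Define
$$F_k(x)=f(x)+\sum_{i=1}^m h_i(x)H_k[g_i(x)],\qquad G_k(x)=\nabla f(x)+\sum_{i=1}^m H_k[g_i(x)]\nabla h_i(x).$$
The function $F_k$ is a smoothed objective of the kind studied in [15].

The correction uses a list of $C^2$ functions $e_1,\dots,e_q$ on $U$, where $q\ge0$. The basic choice is
$$q=m+p,\qquad (e_1,\dots,e_q)=(g_1,\dots,g_m,c_1,\dots,c_p). \tag{4}$$
Longer lists appear in Section 4. For $y\in\mathbb R^q$, put
$$T(x,y)=\sum_{j=1}^q y_j^3e_j(x),\qquad R_k(x,y)=\big\|\big(G_k(x)+\nabla_xT(x,y),\ \nabla_yT(x,y)\big)\big\|.$$
With $\varepsilon_k=1/\log k\in(0,1)$, define
$$\Phi_k(x,y)=F_k(x)+T(x,y)+kT(x,y)^2+\varepsilon_kR_k(x,y)^{1+\varepsilon_k}. \tag{5}$$
The approximate problem is
$$\text{Minimize } \Phi_k(x,y)\quad\text{subject to } x\in\Omega,\ \ y\in[-1/\varepsilon_k,1/\varepsilon_k]^q. \tag{6}$$

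Since $z\mapsto\|z\|^{1+\varepsilon_k}$ is $C^1$, so is $\Phi_k$. If $y_j=0$, the function $e_j$ makes no contribution to $\Phi_k(x,y)$. Moreover,
$$\Phi_k(x,y)\ge F_k(x)-\frac1{4k},\qquad \lim_{k\to\infty}\Phi_k(x,0)=F(x). \tag{7}$$

We write $B(x)=\{i\mid g_i(x)>0\}$ and $f_B=f+\sum_{i\in B}h_i$, so that $F(x)=f_{B(x)}(x)$. In all the lemmas, $k$ may range over any infinite set of integers $k\ge3$.

**Lemma 2.1.** *Assume that $x^k\in\Omega$, $x^k\to x^*$ and $\limsup F_k(x^k)\le F^*$. Define*
$$B=B(x^*),\qquad A=\{i\mid g_i(x^*)=0\},\qquad \tau_k=\sum_{i\in A}H_k[g_i(x^k)].$$
*Then $x^*$ solves (1), and there is $\delta>0$ such that, for $k$ large,*
$$F_k(x^k)\ge f_B(x^k)+\delta\tau_k,\qquad \|G_k(x^k)-\nabla f_B(x^k)\|\le C\tau_k, \tag{8}$$
$$g_i(x^k)<1/k\quad\text{for all } i\in A. \tag{9}$$

*Proof.* For $k$ large, $H_k[g_i(x^k)]$ equals 1 if $i\in B$ and 0 if $i\notin A\cup B$. By (2), there is $\delta>0$ such that $h_i(x^k)\ge\delta$ for $i\in A$ and $k$ large. This gives (8). Taking limits,
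$$F(x^*)+\delta\limsup\tau_k\le F^*.$$
Hence $x^*$ is a solution and $\tau_k\to0$. In particular $\tau_k<1$ for $k$ large, and (9) follows from (3). $\Box$

**Theorem 2.1.** *Let $(x^k,y^k)$ be a solution of (6) for each $k$, where the list $e_1,\dots,e_q$ may depend on $k$. Then every cluster point of $\{x^k\}$ solves (1).*

*Proof.* If $\bar x$ solves (1), then (7) gives
$$F_k(x^k)\le\Phi_k(\bar x,0)+\frac1{4k}\to F^*.$$
Apply Lemma 2.1 to a convergent subsequence. $\Box$

## 3 Exactness when a solution is critical

We say that $x\in\Omega$ is *$q$-critical* if
$$\nabla f_{B(x)}(x)\in\operatorname{span}\{\nabla e_j(x)\mid j\le q,\ e_j(x)=0\}. \tag{10}$$
For the list (4), this holds whenever $x$ is a KKT point of the problem of minimizing $f_{B(x)}$ subject to $c_l\le0$ for all $l$ and $g_i\le0$ for $i\notin B(x)$. The multipliers need not be unique, and (10) does not restrict their signs.

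Suppose that $\bar x$ is a $q$-critical solution. Taking cube roots of the coefficients in (10), we obtain $\bar y$ such that $\bar y_je_j(\bar x)=0$ for all $j$ and $\nabla f_{B(\bar x)}(\bar x)+\nabla_xT(\bar x,\bar y)=0$. Therefore, for $k$ large, $(\bar x,\bar y)$ is feasible for (6) and
$$\Phi_k(\bar x,\bar y)=F^*. \tag{11}$$
The difficulty is to exclude values below $F^*$.

We refer to [3] for subanalytic sets and functions. Analytic functions and semialgebraic functions are subanalytic. For functions defined near a compact ball, the class of continuous subanalytic functions is preserved by sums, products, maxima and norms, and it contains the partial derivatives of its $C^1$ members. We use two inequalities of Łojasiewicz.

**(L1)** [3, Theorem 6.4] Let $\varphi,\psi$ be continuous subanalytic functions on a compact subanalytic set. If $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^a$ on that set for some $C,a>0$.

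**(L2)** [7, Theorem 3.1] Let $L$ be $C^1$ and subanalytic near $z^*$, with $L(z^*)=0$. Then $|L|^\theta\le C\|\nabla L\|$ near $z^*$ for some $C>0$ and $\theta\in(0,1)$. (This is trivial if $\nabla L(z^*)\neq0$.)

**Lemma 3.1.** *In the situation of Lemma 2.1, assume that the data are subanalytic. Then there is $a>0$ such that $f_B(x^k)\ge F^*-Ck^{-a}$ for $k$ large.*

*Proof.* Choose a closed ball $V\subset U$, centered at $x^*$, on which no $g_i$ with $i\notin A$ vanishes. Put $w(x)=\sum_{i\in A}g_i(x)_+$. Then
$$x\in\Omega\cap V,\ \ w(x)=0\quad\Longrightarrow\quad B(x)=B,\ \ f_B(x)=F(x)\ge F^*. \tag{12}$$
By (L1), $(F^*-f_B)_+\le Cw^a$ on $\Omega\cap V$. By (9), $w(x^k)\le m/k$. $\Box$

A real sequence $\{\beta_k\}$ will be called *negligible* if $\beta_k/\varepsilon_k^N\to0$ for every $N$. For example, $k^{-a}$ is negligible for every $a>0$, whereas no power of $\varepsilon_k$ is. Sums of negligible sequences, and fixed positive powers of their absolute values, are negligible.

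**Lemma 3.2.** *Fix $q$ and assume that the data and $e_1,\dots,e_q$ are subanalytic. Let $(x^k,y^k)$ be feasible for (6).*

*(a) If $(\Phi_k(x^k,y^k)-F^*)_+$ is negligible, then (1) has a $q$-critical solution.*

*(b) If $\Phi_k(x^k,y^k)\le F^*$ for all $k$, then for infinitely many $k$ the point $x^k$ is a $q$-critical solution of (1) and $\Phi_k(x^k,y^k)=F^*$.*

*Proof.* The hypothesis of (b) implies that of (a), so we begin by assuming only the latter. Passing to a subsequence, suppose that $x^k\to x^*$ and $\varepsilon_ky^k\to v^*$. By (7), Lemmas 2.1 and 3.1 apply. We keep their notation, including $V$ and $w$, and consider only large $k$. Write $T_k=T(x^k,y^k)$ and $r_k=R_k(x^k,y^k)$. By (8),
$$\Phi_k(x^k,y^k)-F^*\ \ge\ f_B(x^k)-F^*+T_k+kT_k^2+\delta\tau_k+\varepsilon_kr_k^{1+\varepsilon_k}. \tag{13}$$

Add $Ck^{-a}+1/(4k)$ to both sides, with the constants of Lemma 3.1. The right-hand side becomes the sum of the four nonnegative terms
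$$f_B(x^k)-F^*+Ck^{-a},\qquad k\Big(T_k+\frac1{2k}\Big)^2,\qquad \delta\tau_k,\qquad \varepsilon_kr_k^{1+\varepsilon_k}.$$
Each of them is therefore negligible. In particular $r_k\le1$, so that $r_k^2\le r_k^{1+\varepsilon_k}$. It follows that
$$f_B(x^k)-F^*,\quad T_k,\quad \tau_k,\quad r_k\quad\text{are negligible.} \tag{14}$$

Define
$$\ell(x,y)=f_B(x)-F^*+T(x,y),\qquad \Delta_k=-\ell(x^k,y^k),\qquad \rho_k=\|\nabla\ell(x^k,y^k)\|.$$
By (8),
$$\rho_k\le r_k+C\tau_k. \tag{15}$$
Thus $\Delta_k$ and $\rho_k$ are also negligible.

Since $\{y^k\}$ may be unbounded, we homogenize $\ell$. Let
$$L(x,v,t)=t^3[f_B(x)-F^*]+T(x,v),\qquad z^k=(x^k,\varepsilon_ky^k,\varepsilon_k).$$
Then $z^k\to z^*=(x^*,v^*,0)$ and $L(z^k)=-\varepsilon_k^3\Delta_k$, so $L(z^*)=0$. Moreover,
$$\nabla_xL(z^k)=\varepsilon_k^3\nabla_x\ell(x^k,y^k),\qquad \nabla_vL(z^k)=\varepsilon_k^2\nabla_y\ell(x^k,y^k),\qquad \partial_tL(z^k)=-3\varepsilon_k^2(\Delta_k+T_k).$$
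The identity $3T=\langle y,\nabla_y\ell\rangle$ gives $3|T_k|\le\sqrt q\,\rho_k/\varepsilon_k$. Therefore,
$$\|\nabla L(z^k)\|\le C(\rho_k+|\Delta_k|). \tag{16}$$

To prove (a), consider on $(\Omega\cap V)\times[-1,1]^q\times[0,1]$ the continuous subanalytic function
$$\varphi(x,v,t)=w(x)+|f_B(x)-F^*|+\|\nabla L(x,v,t)\|.$$
By (9), (14) and (16), $\varphi(z^k)$ is negligible. If $\varphi$ vanished only where $t=0$, then (L1) would give $\varepsilon_k\le C\varphi(z^k)^b$ for some $b>0$, which is impossible. So $\varphi(x,v,t)=0$ at some point with $t>0$. By (12), this $x$ solves (1) and $B(x)=B$. Finally, $\nabla L(x,v,t)=0$ gives
$$v_j^2e_j(x)=0\ \text{ for all } j,\qquad \nabla f_B(x)=-\sum_{j=1}^q(v_j/t)^3\nabla e_j(x).$$
Hence $x$ is $q$-critical.

Now assume the hypothesis of (b). By (13),
$$\Delta_k\ \ge\ kT_k^2+\delta\tau_k+\varepsilon_kr_k^{1+\varepsilon_k}\ \ge\ 0. \tag{17}$$
Let $\theta$ be given by (L2) for $L$ at $z^*$, and fix $\theta'\in(\theta,1)$. For $k$ large, we have $\Delta_k\le1$ and $1/(1+\varepsilon_k)\ge\theta'$. So (17) yields
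$$r_k\le\Delta_k^{\theta'}/\varepsilon_k,\qquad \tau_k\le\Delta_k^{\theta'}/\delta.$$
Combining these bounds with (L2), (15) and (16), we obtain
$$(\varepsilon_k^3\Delta_k)^\theta\le C(r_k+\tau_k+\Delta_k)\le C\Delta_k^{\theta'}/\varepsilon_k.$$
If $\Delta_k>0$, this says that
$$\varepsilon_k^{3\theta+1}\le C\Delta_k^{\theta'-\theta}.$$
The right-hand side is negligible, so this inequality holds for only finitely many $k$. Therefore $\Delta_k=0$ for $k$ large.

By (17), we then have $T_k=\tau_k=r_k=0$, and consequently $f_B(x^k)=F^*$. Since $\tau_k=0$, (3) implies that $w(x^k)=0$. By (12), $x^k$ solves (1) and $B(x^k)=B$. Since $G_k(x^k)=\nabla f_B(x^k)$ and $r_k=0$, the point $x^k$ is $q$-critical. Finally, $\Phi_k(x^k,y^k)=F_k(x^k)=f_B(x^k)=F^*$. $\Box$

**Theorem 3.1.** *Fix $q$ and assume that the data and $e_1,\dots,e_q$ are $C^2$ and subanalytic.*

*(i) Suppose that some solution of (1) is $q$-critical. Then there is $k_0$ such that, for all $k\ge k_0$, the optimal value of (6) is $F^*$, and $x^k$ solves (1) for every solution $(x^k,y^k)$ of (6). Moreover, each $q$-critical solution of (1) is the $x$-part of a solution of (6) for all sufficiently large $k$.*

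*(ii) If no solution of (1) is $q$-critical, the optimal value of (6) is greater than $F^*$ for all large $k$.*

*Proof.* In case (i), the optimal value of (6) is at most $F^*$ for $k$ large, by (11). Suppose that, for infinitely many $k$, some solution $(x^k,y^k)$ of (6) has $\Phi_k(x^k,y^k)<F^*$ or $F(x^k)>F^*$. Lemma 3.2(b), applied to these indices, gives a contradiction. The last assertion of (i) now follows from (11). Statement (ii) follows from Lemma 3.2(a). $\Box$

## 4 Exactness for arbitrary analytic constraints

In this section the functions $g_i$ and $c_l$ are analytic. We extend (4) to an infinite list $e_1,e_2,\dots$ in rounds. Each round appends all the determinants
$$\det\frac{\partial(u_1,\dots,u_r)}{\partial(x_{j_1},\dots,x_{j_r})},\qquad 1\le r\le n,$$
where $u_1,\dots,u_r$ were listed before that round and $j_1,\dots,j_r\in\{1,\dots,n\}$. The order is fixed in advance and repetitions are kept. Thus each $e_j$ is a polynomial in the $g_i$, the $c_l$ and their derivatives, and this polynomial depends only on $j,n,m,p$.

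The proof of the next theorem adapts the deflation argument of [5, 14].

**Theorem 4.1.** *If the $g_i$ and $c_l$ are analytic, every local minimizer of (1) is $q$-critical for some $q$. If they are polynomials of degree at most $d$, then $q$ can be chosen to depend only on $n,m,p,d$.*

*Proof.* Let $x^*$ be a local minimizer. Call a function $g_i$ or $c_l$ *active* if it vanishes at $x^*$. Call a tuple $(u_1,\dots,u_r)$ of listed functions *regular* if its members vanish at $x^*$ and have linearly independent gradients there. Near $x^*$, the common zeros of a regular tuple form an analytic manifold $M$. We claim that, if some active function $e$ does not vanish identically on $M$ near $x^*$, the tuple can be extended to a longer regular tuple.

In that case $r<n$. Renumber the variables so that $J=\det\partial(u_1,\dots,u_r)/\partial(x_1,\dots,x_r)$ is nonzero at $x^*$, with $J=1$ if $r=0$. For $j>r$, define
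$$D_ju=\det\frac{\partial(u_1,\dots,u_r,u)}{\partial(x_1,\dots,x_r,x_j)}.$$
Each $D_j$ is an analytic vector field that maps listed functions to listed functions. It is tangent to $M$, because $D_ju_i=0$ for $i\le r$. The variables $x_{r+1},\dots,x_n$ are local coordinates on $M$, and in these coordinates $D_j=J\,\partial/\partial x_j$.

By analyticity, $e|_M$ has a nonzero partial derivative at $x^*$. Take one of least order $\nu\ge1$, with respect to $x_{j_1},\dots,x_{j_\nu}$. Put $u=D_{j_2}\cdots D_{j_\nu}e$, with $u=e$ if $\nu=1$. All derivatives of $e|_M$ of lower order vanish at $x^*$. Hence $u(x^*)=0$, while $D_{j_1}u(x^*)$ is $J(x^*)^\nu$ times the chosen derivative, and so is nonzero. Thus $(u_1,\dots,u_r,u)$ is regular, which proves the claim.

Starting from the empty tuple, after at most $n$ extensions we reach a regular tuple such that all active functions vanish on $M$ near $x^*$. Near $x^*$ we then have $M\subset\Omega$ and $F=f_{B(x^*)}$ on $M$. By the Lagrange multiplier rule, $\nabla f_{B(x^*)}(x^*)$ is a linear combination of $\nabla u_1(x^*),\dots,\nabla u_r(x^*)$. So $x^*$ is $q$-critical as soon as $u_1,\dots,u_r$ are among $e_1,\dots,e_q$.

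In the polynomial case, regard the coefficients of the $g_i$ and $c_l$ as additional indeterminates. Fix the positions of $u_1,\dots,u_r$ and $e$ in the list, and the $r$ variables used in $J$. By Hilbert's basis theorem, the ideal generated by all the polynomials $D_{j_1}\cdots D_{j_\nu}e$, $\nu\ge0$, is generated by those with $\nu\le\nu_0$, for some $\nu_0$. Consequently, the least order $\nu$ above is at most $\nu_0$, whatever the coefficients and $x^*$ are. So the position of $u$ in the list is bounded in terms of $n,m,p,d$ and the positions of $u_1,\dots,u_r$. Induction on $r$ completes the proof. $\Box$

Theorems 3.1 and 4.1 show that (6) is exact for a suitable $q$, which is generally unknown. We now let the approximate problem select $q$, by charging a small amount for each additional multiplier. Let $q_k\to\infty$ be any sequence of positive integers and put
$$\eta_k=\exp(-\sqrt{\log k}).$$
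This sequence is negligible, while $k^{-a}/\eta_k\to0$ for every $a>0$. For $s\in\mathbb R$ and $y\in\mathbb R^{q_k}$, define
$$\hat y_j=y_jH_k(s-2j),\qquad N_k(s)=\sum_{j=1}^{q_k}H_k(s-2j+1).$$
Consider the problem
$$\begin{aligned}&\text{Minimize } \Phi_k(x,\hat y)+\eta_kN_k(s)\\ &\text{subject to } x\in\Omega,\ \ y\in[-1/\varepsilon_k,1/\varepsilon_k]^{q_k},\ \ s\in[0,2q_k+1].\end{aligned} \tag{18}$$
Its objective is a $C^1$ function of $(x,y,s)$, and its definition involves no information about the solutions of (1).

**Theorem 4.2.** *Assume that $f$ and the $h_i$ are $C^2$ and subanalytic, and that the $g_i$ and $c_l$ are analytic. Then there is $k_0$ such that, for all $k\ge k_0$ and every solution $(x^k,y^k,s_k)$ of (18), the point $x^k$ solves (1).*

*Proof.* By Theorem 4.1, there is a least $q\ge0$ for which (1) has a $q$-critical solution. Take $k$ so large that $q_k\ge q$. At $s=2q+1$ we have $N_k(s)=q$, $\hat y_j=y_j$ for $j\le q$, and $\hat y_j=0$ for $j>q$. By (11), for $k$ large every solution of (18) satisfies
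$$\Phi_k(x^k,\hat y^k)+\eta_kN_k(s_k)\le F^*+q\eta_k. \tag{19}$$
We also have, by (3),
$$\hat y^k_j\ne0\quad\Longrightarrow\quad s_k>2j\quad\Longrightarrow\quad N_k(s_k)\ge j. \tag{20}$$

Suppose that the theorem is false. Then there are solutions of (18), for infinitely many $k$, such that $x^k$ converges and no $x^k$ solves (1). By (7) and (19), Lemmas 2.1 and 3.1 apply to this sequence and give
$$\Phi_k(x^k,\hat y^k)\ge F^*-Ck^{-a}-\frac1{4k}=F^*-o(\eta_k).$$
Hence $N_k(s_k)<q+1$ for $k$ large. By (20), $\hat y_j^k=0$ for all $j>q$. We may therefore regard $(x^k,\hat y^k)$ as a feasible point of (6) for the fixed list $e_1,\dots,e_q$.

Suppose that $q\ge1$ and $\hat y_q^k=0$ for infinitely many $k$. Since $q\eta_k$ is negligible, (19) and Lemma 3.2(a), applied to the list $e_1,\dots,e_{q-1}$, give a $(q-1)$-critical solution. This contradicts the choice of $q$. So, by (20), $N_k(s_k)\ge q$ for $k$ large. The same inequality is trivial if $q=0$.

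Now (19) gives $\Phi_k(x^k,\hat y^k)\le F^*$. By Lemma 3.2(b), some $x^k$ solves (1), which is a contradiction. $\Box$

Since Theorem 4.2 needs no constraint qualification, nonsmooth data can be moved into the constraints.

**Corollary 4.1.** *Let $\Omega$ be any nonempty compact semialgebraic set, and let $f,g_i,h_i$ be continuous semialgebraic functions on $\Omega$ that satisfy (2), with no differentiability assumed. After variables are added, (1) becomes an equivalent problem to which Theorem 4.2 applies.*

*Proof.* The graph $\Gamma$ of $(f,g_1,\dots,g_m,h_1,\dots,h_m)$ over $\Omega$ is compact and semialgebraic. By [6, Theorem 2.7.2], it is a finite union of sets $\{\xi\mid P_{l1}(\xi)\ge0,\dots,P_{lr}(\xi)\ge0\}$, where the $P_{lj}$ are polynomials. The inequality
$$\prod_l\sum_{j=1}^r\big(P_{lj}(\xi)-\zeta_j^2\big)^2\le0$$
defines a compact set of pairs $(\xi,\zeta)$ that projects onto $\Gamma$. On this set $f$, $g_i$ and $h_i$ are coordinates of $\xi$, and (2) still holds. $\Box$

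## 5 Examples

### 5.1 Starting costs and a degenerate constraint

Suppose that all the $g_i$ and $c_l$ are affine. A solution $x^*$ is then a local minimizer of $f_{B(x^*)}$ on the affine subspace defined by the active functions, so it is $(m+p)$-critical. If $f$ and the $h_i$ are $C^2$ and subanalytic, Theorem 3.1(i) applies with the basic list (4). This covers linear programming with starting costs [15, Section 4.1] on every bounded polyhedron, degenerate or not.

Now take $\Omega=[-1,1]$, $f(x)=x$, $g(x)=x^2$ and $h=3$. The solution $x^*=0$ has no Lagrange multiplier. The first round of Section 4 lists $g'(x)=2x$, which makes $x^*$ critical.

### 5.2 Constant shifts are not sufficient

The specific modification suggested in [15] is to replace $H_k(t)$ by $H_k(t+\lambda)$. Take
$$\Omega=[-2,2],\qquad f(x)=(1-x^2)(x+3),\qquad g(x)=x^2-1,\qquad h=20.$$
The solutions of (1) are $\pm1$. Let $W$ be any differentiable function. The function $f+W\circ g$ has the same value at $1$ and $-1$, so if one of them is a global minimizer, so is the other. Stationarity at both points would require $W'(0)=4$ and $W'(0)=2$.

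Hence no differentiable replacement of $H$, shifted or not, has a solution of (1) among its global minimizers. In contrast, both solutions are 1-critical, so (6) is exact with a single multiplier variable.

### 5.3 The exponent cannot be fixed

Suppose that the exponent $1+\varepsilon_k$ in (5) is replaced by a fixed $\beta>1$. Choose $j$ with $2j\beta>2j+1$, and take
$$\Omega=[-1,1],\qquad f(x)=x^{2j+1},\qquad g(x)=x^{2j+2},\qquad h=3,\qquad q=0.$$
The only solution is $0$, and it is 0-critical. For every $k$, the modified objective is $x^{2j+1}+o(|x|^{2j+1})$ near 0. So 0 is not even a local minimizer, and Theorem 3.1(i) fails.

### 5.4 Limits of every pointwise formula

Fix $\Omega=[-1,1]$, $f(x)=x$ and $h=3$, and let $g$ vary. A *rule* is a sequence of problems
$$\text{Minimize }\Theta_k\big(x,g(x),g'(x),\dots,g^{(d_k)}(x),y\big)\quad\text{subject to } x\in\Omega,\ y\in Y_k. \tag{21}$$
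Here $Y_k$ is a nonempty compact set, and $\Theta_k$ is continuous, with continuous partial derivatives with respect to all arguments other than $y$. The objects $\Theta_k$, $Y_k$ and $d_k$ do not depend on $g$. The rule is *exact for $g$* if, for all large $k$, the $x$-part of every solution of (21) solves (1). The threshold may depend on $g$. By Theorem 4.2, (18) is a rule that is exact for every analytic $g$.

**Theorem 5.1.** *(i) No rule with bounded $\{d_k\}$ is exact for every polynomial $g$.*

*(ii) No rule is exact for every $g\in C^\infty$.*

*Proof.* Suppose that such a rule exists. For $-1<a<b<1$, let $Q(x)=(x-a)(x-b)$. In case (i), put $g_{ab}=Q^{2N}$, where $2N>1+\sup_k d_k$. In case (ii), put $g_{ab}=\exp(-1/Q^2)$, extended by 0 at $a$ and $b$. In both cases $g_{ab}$ is positive outside $\{a,b\}$, and its derivatives of orders $0,\dots,d_k+1$ vanish at $a$ and $b$. The only solution of (1) is $a$.

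Define
$$\vartheta_k(x,y)=\Theta_k(x,0,\dots,0,y),\qquad \sigma_k(x)=\min_{y\in Y_k}\vartheta_k(x,y).$$
Let $Z_k$ be the set of $x\in[-1/2,1/2]$ for which some $y\in Y_k$ satisfies
$$\vartheta_k(x,y)=\sigma_k(x),\qquad \partial_x\vartheta_k(x,y)=0.$$
Since $Y_k$ is compact, $\sigma_k$ is continuous and $Z_k$ is closed.

Let $a\in[-1/2,1/2]$ and $b=3/4$. For all large $k$, problem (21) with $g=g_{ab}$ has a solution $(a,y)$. By the chain rule, $a\in Z_k$. Thus $[-1/2,1/2]$ is the union over $K$ of the closed sets $\bigcap_{k\ge K}Z_k$. By Baire's theorem, there are $K$ and a nonempty open interval $I$ such that $I\subset Z_k$ for all $k\ge K$.

For $x\in I$ and $k\ge K$, the definition of $Z_k$ gives
$$\sigma_k(x+t)\le\sigma_k(x)+o(|t|)\quad\text{as } t\to0.$$
A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. Applying this to $\sigma_k(x)$ and to $\sigma_k(-x)$, we see that $\sigma_k$ is constant on $I$.

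Finally, choose $a<b$ in $I$. For $g=g_{ab}$ and $k$ large, the optimal value of (21) is $\sigma_k(a)=\sigma_k(b)$. So $b$ is also the $x$-part of a solution of (21), although it does not solve (1). This is a contradiction. $\Box$

## 6 Final remarks

A feasible nonlinear program with constraints $g_i(x)\le0$ on a box $\Omega$ is equivalent to (1), if each $h_i$ is a constant larger than the oscillation of $f$ on $\Omega$. For analytic data, (18) is therefore an exact, continuously differentiable, box-constrained reformulation of that program for all large $k$, with no constraint qualification.

The results concern global minimizers, as does Theorem 2.1 of [15]. The last term of (5) can create local minimizers at other critical points. For example, $-x^2+\varepsilon_k|2x|^{1+\varepsilon_k}$ has a local minimum at 0. Also, the proofs give no estimate of $k_0$, and the list of Section 4 grows quickly, so the basic version (4)–(6) is the one suited to computation. It remains open to bound $k_0$ for structured classes of problems, and to find an exact correction that creates no new local minimizers.
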